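# Recursive Interval Observers for Bounded-Jacobian Systems: Cellwise Gains and an Exact Existence Test for Linear Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs an interval observer for continuous-time (CT) and discrete-time (DT) nonlinear systems with known Jacobian bounds. The observer splits its interval into cells and selects a gain for each cell. It is correct by construction, and it converges whenever every Jacobian within the bounds can be made contractive, in a common weighted maximum norm, by a gain of its own.

We prove converses among all *recursive* observers, whose update uses only the time, the current interval and the current output. For linear outputs, all plants within the bounds have such an observer if and only if each vertex system passes a linear programming test, and our design approaches the optimal worst-case rate. For nonlinear outputs, it approaches, plant by plant, the rate of any recursive observer that is uniformly Lipschitz in the output. Finally, examples show that the admissible Jacobian radius can exceed that of existing constant-gain designs by an unbounded factor.

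## I. Introduction

Monitoring and safe control often require guaranteed bounds on states that are not measured. Interval observers supply such bounds while storing only two numbers per state. Their design conditions, however, are usually only sufficient. When a design program is infeasible, one cannot tell whether the method or the plant is at fault.

For linear systems the theory is well developed. Gains can be computed by convex programs [5], [6], [7], and every detectable system has a time-invariant interval observer after a possibly non-square transformation [8]. Estimates have been tightened by running observers in bundles [9], by nonlinear updates [10], and by treating measurements as constraints [7]. The DT estimator in [11] subdivides intervals and discards inconsistent pieces. It is proved sound, but no convergence condition is given.

For nonlinear systems with bounded Jacobians, Khajenejad, Shoaib and Yong [1] obtained a CT/DT framer that is correct for every gain. Their main result [1, Theorem 2] gives sufficient linear matrix inequalities (LMIs) for a stabilizing gain, subject to sign constraints. Later work added noise, optimized $\mathcal H_\infty$ and $L_1$ performance, and introduced further gains and mixed-integer programs [2], [3], [4]. The conditions in [4], the work closest to ours, are exact for a chosen linear comparison system, but not for the existence of an observer. In all four papers, one set of constant gains must serve every Jacobian.

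We remove this requirement without adding observer states.

- Theorem 2 proves convergence when each Jacobian has its own gain and only the norm is shared. This holds whenever the comparison system of [1] or [4] is stable (Section IV-E).
- Theorem 3 shows that the condition is necessary for contraction in a common weighted maximum norm. For linear outputs, it is necessary for the mere existence of recursive observers for all plants within the bounds, and it determines their optimal worst-case rate.
- Theorem 4 treats a single plant with possibly nonlinear outputs. With enough cells, our observer approaches the rate of any recursive observer that is uniformly Lipschitz in the output.

We also extend the sufficient condition to arbitrary norms by adding states, and show that the exact test is coNP-complete.

## II. Preliminaries

*Notation.* Inequalities and absolute values are entrywise. $X_i$ is the $i$th row of $X$, $\mathbf 1$ is a vector of ones, and $\operatorname{sgn}0=1$. We write $\|x\|=\max_i|x_i|$ and, for $v>0$, $\|x\|_v=\max_i|x_i|/v_i$. For a square matrix $X$, $X^{\rm d}$ is its diagonal part and $\alpha(X)$ is the largest real part of its eigenvalues. For an interval $B=[\underline x,\overline x]\subset\mathbb R^n$ and $v\ge0$, we use the following conventions.

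| Symbol | DT | CT |
|---|---|---|
| $x_t^+$ | $x_{t+1}$ | $\dot x_t$ |
| $\lambda^{[t]}$ | $\lambda^t$ | $\exp(\lambda t)$ |
| $\lambda_c$ | $1$ | $0$ |
| $X^\sharp$ | $\lvert X\rvert$ | $X^{\rm d}+\lvert X-X^{\rm d}\rvert$ |
| $\overline B^i$ | $B$ | $\{z\in B:z_i=\overline x_i\}$ |
| $\underline B^i$ | $B$ | $\{z\in B:z_i=\underline x_i\}$ |
| $V_i(v)$ | $[-v,v]$ | $\{e\in[-v,v]:e_i=v_i\}$ |

In both cases $X^\sharp$ is Metzler, i.e., nonnegative off the diagonal, and
$$\max_{e\in V_i(v)}X_ie=(X^\sharp v)_i. \tag{1}$$

We use three standard facts.

**Proposition 1** (Interval Matrices [12]). *If $\Delta\ge0$ and $\mathcal J=\{J:|J-M|\le\Delta\}$, then $\{Je:J\in\mathcal J\}=\{d:|d-Me|\le\Delta|e|\}$ for every $e$.*

**Proposition 2** (Metzler Matrices [13]). *Let $X$ be Metzler. Then $\alpha(X)<\lambda$ if and only if $Xv<\lambda v$ for some $v>0$. If $Xv\ge\lambda v$ for some nonzero $v\ge0$, then $\alpha(X)\ge\lambda$.*

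**Proposition 3** (Derivative of a Maximum). *The maximum or minimum of finitely many $C^1$ functions of time is locally Lipschitz. At almost every time, its derivative equals that of each function attaining it.*

## III. Problem Formulation

***System Assumptions.*** The plant is
$$x_t^+=f_t(x_t)=PF_t(x_t),\qquad y_t=h_t(x_t)=QF_t(x_t), \tag{2}$$
where $x_t\in\mathbb R^n$, $y_t\in\mathbb R^l$ with $l\geq1$, and $P,Q$ are known matrices. Dependence on $t$ accounts for known inputs.

**Assumption 1.** An interval containing the initial state is known. At time $t$, the output $y_t$ is available and $F_t$ can be evaluated.

**Assumption 2.** For known $M$ and $\Delta\ge0$, and all $t,x,x'$,
$$|F_t(x)-F_t(x')-M(x-x')|\le\Delta|x-x'|. \tag{3}$$
In CT, $F_t(x)$ is continuous in $t$.

Inequality (3) holds if the Jacobian of $F_t$ lies in $\mathcal J=\{J:|J-M|\le\Delta\}$. If (3) is known only on an interval containing the trajectory, replace $F_t(x)$ by $F_t(\hat x)+M(x-\hat x)$, where $\hat x$ is the projection of $x$ onto that interval. We call the plants satisfying Assumption 2 for given $(P,Q,M,\Delta)$ *admissible*.

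The setting of [1] is the *standard form*
$$F=\begin{bmatrix}f\\h\end{bmatrix},\quad P=[I\ \ 0],\quad Q=[0\ \ I],\quad M=\begin{bmatrix}A\\C\end{bmatrix},\quad\Delta=\begin{bmatrix}\Delta_f\\\Delta_h\end{bmatrix}.$$
By *linear outputs* we mean the standard form with $\Delta_h=0$. A *vertex* is then a matrix $A'$ with $|A'-A|=\Delta_f$. General $P$ and $Q$ are used in Section IV-E.

**Definition 1** (Recursive Interval Framer). Consider a system
$$\overline x_t^+=\overline\Gamma_t(B_t,y_t),\qquad\underline x_t^+=\underline\Gamma_t(B_t,y_t),\qquad B_t=[\underline x_t,\overline x_t], \tag{4}$$
whose right-hand sides are defined for all times, nonempty intervals and outputs, and are jointly continuous in CT. It is a *recursive framer* for (2) if, for every initial time $t_0$, interval $B_{t_0}$ and trajectory with $x_{t_0}\in B_{t_0}$, it has a unique solution for $t\ge t_0$, and $x_t\in B_t$.

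**Definition 2** (Stability and Rate). The framer error is $\varepsilon_t=\overline x_t-\underline x_t$. A recursive framer is a *recursive observer* if $\varepsilon_t\to0$ along all these solutions. It has *rate* $\lambda$ (positive in DT) if they all satisfy $\|\varepsilon_t\|\le\kappa\lambda^{[t-t_0]}\|\varepsilon_{t_0}\|$ with one constant $\kappa$.

The maps in (4) may depend on the plant in any way and may involve global optimization. The restriction is that their only memory is the interval, as in [1].

**Problem 1.** Given the Jacobian bounds, decide whether every admissible plant has a recursive observer. If so, construct one whose rate is close to the best possible.

## IV. Proposed Interval Observer

### A. Interval Observer Design

The design parameters are a nonnegative matrix $G\in\mathbb R^{n\times l}$ of gain bounds and positive integers $k_{ij}$, $1\le i,j\le n$. We omit the index $t$ when possible.

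For each $i$, cut the $j$th side of $\overline B^i$ and of $\underline B^i$ into $k_{ij}$ equal parts. Let $\overline{\mathcal C}_i$ and $\underline{\mathcal C}_i$ be the sets of centers of the resulting cells. The cells have half-widths $r^i_j=\varepsilon_j/(2k_{ij})$, except that $r^i_i=0$ in CT. For a row vector $\ell$, put $R_\ell=P_i-\ell Q$. The observer is (4) with
$$\begin{aligned}
\overline\Gamma_i&=\max_{c\in\overline{\mathcal C}_i}\ \min_{|\ell|\le G_i}\big\{R_\ell F(c)+\ell y+(|R_\ell M|+|R_\ell|\Delta)r^i\big\},\\
\underline\Gamma_i&=\min_{c\in\underline{\mathcal C}_i}\ \max_{|\ell|\le G_i}\big\{R_\ell F(c)+\ell y-(|R_\ell M|+|R_\ell|\Delta)r^i\big\}.
\end{aligned} \tag{5}$$
Each inner problem takes one evaluation of $F$ and one linear program (LP). The cells are not stored, so the observer has $2n$ states. We also define
$$E=(|P|+G|Q|)\Delta,$$
which equals $\Delta_f$ for linear outputs.

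### B. Observer Correctness

We first rewrite (5) so that the gains become a penalty on the output residual. Call $(c,z,d)$ an *upper triple* for row $i$ if $c\in\overline{\mathcal C}_i$ and
$$|z-c|\le r^i,\qquad|d-F(c)-M(z-c)|\le\Delta r^i. \tag{6}$$
*Lower triples* are defined with $\underline{\mathcal C}_i$. Let
$$\overline\varphi_i(z)=f_i(z)-G_i|h(z)-y|,\qquad\underline\varphi_i(z)=f_i(z)+G_i|h(z)-y|.$$

**Lemma 1** (Penalty Form). *Optimizing over upper and lower triples, respectively,*
$$\overline\Gamma_i=\max\{P_id-G_i|Qd-y|\},\qquad\underline\Gamma_i=\min\{P_id+G_i|Qd-y|\}. \tag{7}$$
*Moreover,*
$$0\le\overline\Gamma_i-\max_{\overline B^i}\overline\varphi_i\le2E_ir^i,\qquad0\le\min_{\underline B^i}\underline\varphi_i-\underline\Gamma_i\le2E_ir^i. \tag{8}$$

*Proof.* For fixed $c$ and $\ell$, the first expression in braces in (5) is the maximum of $P_id-\ell(Qd-y)$ over the polytope (6). By the minimax theorem, we may minimize over $\ell$ first. This gives (7).

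Each $z\in\overline B^i$ lies in a cell, and $d=F(z)$ then satisfies (6) by (3). Hence $\overline\Gamma_i\ge\overline\varphi_i(z)$. Conversely, every upper triple has $z\in\overline B^i$ and $|d-F(z)|\le2\Delta r^i$. Its value in (7) is therefore at most $\overline\varphi_i(z)+2E_ir^i$. The lower case is symmetric. ∎

Thus (5) approximates the tight decomposition functions [14] of the penalized maps.

**Theorem 1** (Correct Interval Framer). *Under Assumptions 1–2, the system (4)–(5) is a recursive framer for every choice of $G$ and $k_{ij}$.*

*Proof.* We have $\overline\varphi_i(x_t)=\underline\varphi_i(x_t)=f_i(x_t)$. In DT the claim follows from (8) by induction.

In CT, extend (5) to unordered pairs $(\underline x,\overline x)$ by keeping the affine formulas for the centers and using $|\varepsilon_j|$ in $r^i$. The extension is jointly continuous. It is also Lipschitz in $(\underline x,\overline x)$ with a uniform constant $K$, since maxima and minima preserve Lipschitz constants. So there is a unique global solution. Let
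$$\mu=\max_i\max\{0,\ x_i-\overline x_i,\ \underline x_i-x_i\},\qquad B'=[\min(\underline x,x),\max(\overline x,x)].$$
The endpoints of $B'$ are within $\mu$ of $\underline x$ and $\overline x$. If $x_i-\overline x_i=\mu$, then $x$ lies on the $i$th upper face of $B'$, and (8) gives
$$\dot x_i\le\overline\Gamma_i(B',y)\le\dot{\overline x}_i+K\mu.$$
The lower terms are symmetric. By Proposition 3, $\dot\mu\le K\mu$ almost everywhere. Since $\mu_{t_0}=0$, we get $\mu\equiv0$. ∎

### C. Stability

For $v>0$ and $\lambda\in\mathbb R$, our design condition is
$$\forall J\in\mathcal J\ \ \exists L\in\mathbb R^{n\times l}:\qquad\big((P-LQ)J\big)^\sharp v<\lambda v. \tag{9}$$
The gain has no sign constraints and may depend on $J$. Define
$$\lambda^*=\inf\{\lambda:\text{(9) holds for some }v>0\}\in[-\infty,\infty).$$
For vectors $s,v\ge0$, let
$$\pi_i(e,s)=\max_{|d-Me|\le\Delta s}\{P_id-G_i|Qd|\},\qquad\Psi^G_i(v)=\max_{e\in V_i(v)}\pi_i(e,|e|).$$
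Proposition 1 and the minimax theorem give
$$\begin{aligned}
\Psi^G_i(v)&=\max_{J\in\mathcal J}\ \max_{e\in V_i(v)}\{P_iJe-G_i|QJe|\}\\
&=\max_{J\in\mathcal J}\ \min_{|\ell|\le G_i}\ \max_{e\in V_i(v)}(P_i-\ell Q)Je.
\end{aligned} \tag{10}$$
Since $V_i(v)=\operatorname{diag}(v)V_i(\mathbf 1)$, the map $\Psi^G$ is Lipschitz and positively homogeneous.

**Lemma 2** (Equivalent Conditions). *For $v>0$, the following are equivalent:*

*(a) condition (9);*

*(b) $P_iJe<\lambda v_i$ for all $i$, $J\in\mathcal J$ and $e\in V_i(v)$ with $QJe=0$;*

*(c) $\Psi^G(v)<\lambda v$ for some $G\ge0$.*

*Proof.* By (1), (a) implies (b). By (1) and (10), (c) implies (a).

Suppose (c) fails for $G=g\mathbf 1\mathbf 1^\top$ and every integer $g\ge1$. For some $i$ and infinitely many $g$, there are then $J^g\in\mathcal J$ and $e^g\in V_i(v)$ with
$$P_iJ^ge^g-g\|QJ^ge^g\|_1\ge\lambda v_i.$$
A limit point $(J,e)$ satisfies $QJe=0$ and $P_iJe\ge\lambda v_i$, so (b) fails. ∎

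Condition (b) is a robust version of the conditioned invariance used for linear estimators in [15]. We can now state the main result. Its proof subdivides only the influential coordinates and rounds the others, an idea taken from knapsack approximation schemes [16].

**Theorem 2** (Stability). *Let Assumptions 1–2 and (9) hold. Using Lemma 2, choose $G\ge0$, $\eta>0$ and $\theta\ge1$ with*
$$\Psi^G(v)\le(\lambda-\eta)v,\qquad Ev\le\theta\eta v.$$
*Set $k_{ij}=\lceil4\theta\rceil$ if $E_{ij}v_j>\eta v_i/(2l)$, and $k_{ij}=1$ otherwise. Then, for every admissible CT or DT plant, the framer (4)–(5) satisfies*
$$\|\varepsilon_t\|_v\le\lambda^{[t-t_0]}\|\varepsilon_{t_0}\|_v. \tag{11}$$
*In particular, it is a recursive observer if $\lambda<\lambda_c$. Each bound in (5) uses at most $\lceil4\theta\rceil^{2l\theta}$ cells, whatever the dimension $n$.*

*Proof.* Since $\sum_jE_{ij}v_j\le\theta\eta v_i$, at most $2l\theta$ coordinates are subdivided for row $i$. This gives the cell count.

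Fix a time and put $u=\|\varepsilon\|_v\,v$, so that $0\le\varepsilon\le u$. Let $i$ be any index in DT, and any index with $\varepsilon_i=u_i$ in CT. We show that $\varepsilon_i^+\le\lambda u_i$. This implies (11), by induction in DT and by Proposition 3 in CT.

*Step 1: comparing two cells.* Let $(c,z,d)$ and $(c',z',d')$ be upper and lower triples attaining (7). Put $e=z-z'$ and $s=|c-c'|+2r^i$. The geometry of the cells gives
$$e\in V_i(u),\qquad s\le\varepsilon\le u,\qquad s\le|e|+4r^i. \tag{12}$$
By (3) and (6), $|d-d'-Me|\le\Delta s$. Also, $|Qd-y|+|Qd'-y|\ge|Q(d-d')|$. Hence
$$\varepsilon_i^+\le P_i(d-d')-G_i|Q(d-d')|\le\pi_i(e,s).$$

*Step 2: rounding.* Let $\mathcal L=\{j:k_{ij}=1\}$, with $i$ removed in CT. Consider the polytope of vectors $\tilde e$ satisfying
$$\tilde e_j=e_j\ \ (j\notin\mathcal L),\qquad|\tilde e_j|\le u_j\ \ (j\in\mathcal L),\qquad QM\tilde e=QMe.$$
It contains $e$ and is contained in $V_i(u)$. Let $\tilde e$ be an extreme point maximizing $P_iM\tilde e$. Translating the variable in the definition of $\pi_i$ by $M(\tilde e-e)$ shows that $\pi_i(e,s)\le\pi_i(\tilde e,s)$.

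Let $\mathcal S=\{j\in\mathcal L:|\tilde e_j|<u_j\}$. The columns of $QM$ indexed by $\mathcal S$ are linearly independent, because $\tilde e$ is extreme. So $\mathcal S$ has at most $l$ elements. For $j\notin\mathcal L$ we have $4r^i_j\le u_j/(2\theta)$. Therefore (12) yields
$$s\le|\tilde e|+s',\qquad s'=\frac{u}{2\theta}+u^{\mathcal S},$$
where $u^{\mathcal S}$ agrees with $u$ on $\mathcal S$ and vanishes elsewhere. By the choice of $\theta$ and $k_{ij}$,
$$E_is'\le\frac{\eta u_i}{2}+l\,\frac{\eta u_i}{2l}=\eta u_i.$$

*Step 3: conclusion.* A vector bounded in absolute value by $\Delta s$ is the sum of one bounded by $\Delta|\tilde e|$ and one bounded by $\Delta s'$. Removing the latter changes the objective defining $\pi_i$ by at most $E_is'$. Thus
$$\varepsilon_i^+\le\pi_i(\tilde e,s)\le\pi_i(\tilde e,|\tilde e|)+E_is'\le\Psi_i^G(u)+\eta u_i\le\lambda u_i.\qquad∎$$

### D. Necessity

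All our converses rest on the following observation.

**Lemma 3** (Face Inequalities). *Every recursive framer satisfies $\overline\Gamma_i(B,h(z))\ge f_i(z)$ for $z\in\overline B^i$, and $\underline\Gamma_i(B,h(z))\le f_i(z)$ for $z\in\underline B^i$.*

*Proof.* Start the plant at $z$ and the framer at $B$. In DT, apply correctness after one step. In CT, the function $\overline x_i-x_i$ (or $x_i-\underline x_i$) is nonnegative and initially zero, so its initial derivative is nonnegative. ∎

For linear outputs we will show that a single *linear* plant is the hardest one in the class. The proof combines a perturbation argument from nonlinear Perron–Frobenius theory [17] with an independent choice of rows, as in [18].

**Theorem 3** (Necessity and Optimal Rate).

*(i) Fix $v>0$ and $\lambda$. If every linear plant $F(x)=Jx$, $J\in\mathcal J$, has a recursive framer satisfying (11), then (9) holds for $(v,\lambda')$ whenever $\lambda'>\lambda$.*

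*(ii) For linear outputs,*
$$\lambda^*=\max_{A'\text{ vertex}}\ \inf_L\ \alpha\big((A'-LC)^\sharp\big). \tag{13}$$
*If $\lambda^*>-\infty$, there is a vertex $A^*$ with the following property. For every recursive framer of $x^+=A^*x$, $y=Cx$, and every $x_0$ in the interior of $B_0$, there is $b>0$ with $\|\varepsilon_t\|\ge b\,(\lambda^*)^{[t]}$ for all $t\ge0$.*

*(iii) For linear outputs, the following are equivalent:*

1. *Every admissible plant has a recursive observer.*
2. *Every vertex plant $x^+=A'x$, $y=Cx$ has a recursive observer.*
3. *For each vertex $A'$ separately, the following LP in $(p,Y,S)$ is feasible:*
$$p>0,\qquad S\ge(\operatorname{diag}(p)A'-YC)^\sharp,\qquad\mathbf 1^\top S<\lambda_cp^\top. \tag{14}$$
4. *$\lambda^*<\lambda_c$, i.e., Theorem 2 yields an observer.*

*Proof.* (i) Fix $J$, and take $x_t\equiv0$ and $B_0=[-v,v]$. Let $e\in V_i(v)$ satisfy $QJe=0$. Lemma 3 at the points $\pm e$ gives $\varepsilon_{0,i}^+\ge2P_iJe$. On the other hand, $\varepsilon_{t,i}\le2\lambda^{[t]}v_i$ with equality at $t=0$, so $\varepsilon_{0,i}^+\le2\lambda v_i$. Hence Lemma 2(b) holds for every $\lambda'>\lambda$.

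(ii) By (9) and Proposition 2, the right side of (13) is at most $\lambda^*$. We may therefore assume $\lambda^*>-\infty$. For $G=g\mathbf 1\mathbf 1^\top$ with $g\ge1$,
$$\Psi_i^G(v)=\max_{e\in V_i(v)}\{A_ie+(\Delta_f)_i|e|-g\|Ce\|_1\}.$$
Taking $e$ to be $v_i$ times the $i$th unit vector shows that, for some $\beta$ depending on $g$, we have $\Psi^G(v)+\beta v\ge0$ for all $v\ge0$. Normalize the positive continuous map $v\mapsto\Psi^G(v)+\beta v+\mathbf 1/g$ so that its entries sum to one. Brouwer's theorem on the simplex gives $v^g>0$ and $\lambda_g$ with
$$\mathbf 1^\top v^g=1,\qquad\Psi^G(v^g)+\mathbf 1/g=\lambda_gv^g.$$
By Lemma 2, $\lambda_g\ge\lambda^*$. So there are $e^{i,g}\in V_i(v^g)$ with
$$A_ie^{i,g}+(\Delta_f)_i|e^{i,g}|-g\|Ce^{i,g}\|_1+1/g\ge\lambda^*v_i^g.$$
All these vectors are bounded, so $Ce^{i,g}\to0$ as $g\to\infty$. Along a subsequence, $v^g\to v^*\ne0$ and $e^{i,g}\to e^i$ for each $i$. Define the vertex $A^*$ by
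$$A_i^*=A_i+(\Delta_f)_i\operatorname{diag}(\operatorname{sgn}e^i).$$
Then
$$e^i\in V_i(v^*),\qquad Ce^i=0,\qquad A_i^*e^i\ge\lambda^*v_i^*. \tag{15}$$
By (1), $(A^*-LC)^\sharp v^*\ge\lambda^*v^*$ for every $L$. Proposition 2 now proves (13).

Next, take any recursive framer of this vertex plant and put
$$\rho_t=\min_{i:\,v_i^*>0}\frac{\min\{\overline x_{t,i}-x_{t,i},\ x_{t,i}-\underline x_{t,i}\}}{v_i^*}\ge0.$$
The points $x_t\pm\rho_te^i$ lie in $B_t$ and produce the output $y_t$. Lemma 3 and (15) give
$$(\overline x_i-x_i)^+\ge\lambda^*\rho v_i^*,\qquad(x_i-\underline x_i)^+\ge\lambda^*\rho v_i^*.$$
In DT these hold for all $i$, and $\lambda^*\ge0$. In CT each holds when its term attains the minimum, since the corresponding point then lies on the required face. Induction or Proposition 3 yields $\rho_t\ge(\lambda^*)^{[t]}\rho_0$. The claim follows from $\varepsilon_t\ge2\rho_tv^*$ and $\rho_0>0$.

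(iii) Statement 1 implies 2 trivially, 2 implies 4 by (ii), and 4 implies 1 by Theorem 2. With $Y=\operatorname{diag}(p)L$, the LP (14) is feasible exactly when $p^\top(A'-LC)^\sharp<\lambda_cp^\top$ for some $p>0$ and $L$. By Proposition 2 and (13), statements 3 and 4 are equivalent. ∎

The LPs in (14) share neither a gain nor a Lyapunov vector. Their separate feasibility nevertheless yields observers for all nonlinear, time-varying plants within the bounds.

A particular plant can be easier than the worst one in its class. The next theorem shows that the structure (5) also captures this, even with nonlinear outputs.

**Theorem 4** (Individual Plants). *Fix a plant satisfying Assumptions 1–2. Suppose it has a recursive framer $\Gamma'=(\overline\Gamma',\underline\Gamma')$ of rate $\lambda$ such that, for some $g\geq0$ and all $t,B,y,y'$,*
$$\|\Gamma'_t(B,y)-\Gamma'_t(B,y')\|\le g\|y-y'\|_1. \tag{16}$$
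*Let $\lambda'>\lambda$. Then (4)–(5), with $G=g\mathbf 1\mathbf 1^\top$ and all $k_{ij}=k$ sufficiently large, has rate $\lambda'$.*

*Proof.* Start both framers from the same interval at time $t_0$, along the same trajectory. Primes denote quantities of $\Gamma'$. Let
$$\mu=\max_i\max\{0,\ \overline x_i-\overline x_i',\ \underline x_i'-\underline x_i\},$$
so that $\|\varepsilon\|\le\|\varepsilon'\|+2\mu$. Let $K$ bound the row sums of $E$ and the Lipschitz constants of all $\overline\varphi_i$ and $\underline\varphi_i$. It can be chosen independently of $t$, $y$ and $k$.

Let $z$ maximize $\overline\varphi_i$ on $\overline B^i$, and let $z'$ be its projection onto $B'$. Then $\|z-z'\|\le\mu$. In CT, consider only indices with $\overline x_i-\overline x_i'=\mu$; for these, $z_i'=\overline x_i'$. Lemma 3 and (16) give $\overline\Gamma_i'(B',y)\ge\overline\varphi_i(z')$. Together with (8), this yields
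$$(\overline x_i-\overline x_i')^+\le K\mu+K\|\varepsilon\|/k.$$
The lower terms are symmetric. Hence, almost everywhere in CT and at every step in DT,
$$\mu^+\le3K\mu+K\|\varepsilon'\|/k,\qquad\mu_{t_0}=0.$$
For each horizon $\tau$ there is thus a constant $b_\tau$, independent of $k$, $t_0$ and the solution, with $\mu_t\le b_\tau\|\varepsilon_{t_0}\|/k$ on $[t_0,t_0+\tau]$. On this horizon,
$$\|\varepsilon_t\|\le\big(\kappa\lambda^{[t-t_0]}+2b_\tau/k\big)\|\varepsilon_{t_0}\|. \tag{17}$$
Choose an integer $\tau\ge1$ with $\kappa\lambda^{[\tau]}<(\lambda')^{[\tau]}$, and then $k$ with $\kappa\lambda^{[\tau]}+2b_\tau/k\le(\lambda')^{[\tau]}$. By Theorem 1, the comparison can be restarted at each time $t_0+j\tau$. This gives the rate $\lambda'$ at those times, and (17) covers the times between them. ∎

The maps (5) themselves satisfy a bound of the form (16). So a plant has an exponentially convergent recursive observer with property (16) if and only if it has one of the form (5).

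### E. Constant Gains and Coordinate Transformations

**Proposition 4** (Comparison with Constant Gains). *For a gain $L$, let $R=P-LQ$ and $W(L)=(RM)^\sharp+|R|\Delta$. If $\alpha(W(L))<\lambda$, then (9) holds for some $v>0$. Moreover, for any $k_{ij}$, the framer (4)–(5) satisfies $\varepsilon^+\le W(L)\varepsilon$ simultaneously for all $|L|\le G$.*

*Proof.* We have $(RJ)^\sharp\le W(L)$ for all $J\in\mathcal J$, so Proposition 2 gives the first claim. For the second, take $\ell=L_i$ at the optimal centers $c,c'$ in (5). By (3) and $|c-c'|+2r^i\le\varepsilon$,
$$\varepsilon_i^+\le R_iM(c-c')+2|R_iM|r^i+|R_i|\Delta\varepsilon\le(W(L)\varepsilon)_i.$$
In CT the last step uses $c_i-c_i'=\varepsilon_i$ and $r_i^i=0$. ∎

The design in [1] decomposes $F$ around a matrix $M_0$ with $|M_0-M|=\Delta$. Its comparison matrix is entrywise at least
$$(RM_0)^\sharp+2|R|\Delta\ \ge\ W(L). \tag{18}$$
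Hence Theorem 2 applies whenever that comparison matrix is stable.

The design in [4] has further gains $N$ and $T=I-NC$, where $h(x)=Cx+\psi(x)$. Without noise, it frames $\xi=x-Ny$, which obeys $\xi^+=Tf-N\psi^+$. Here $\psi^+$ is the time shift or derivative of $\psi$ along the plant. This is a plant of the form (2), with $F=[f;h;\psi^+]$ evaluated at $\xi+Ny_t$, $P=[T\ \ 0\ \ {-N}]$ and $Q=[0\ \ I\ \ 0]$. The comparison matrix of [4] is the left side of (18), so the same conclusion holds for this auxiliary plant.

Condition (9) depends on the coordinates. Additional states remove this dependence.

**Corollary 1** (Arbitrary Norms). *Let Assumptions 1–2 hold, and let $\nu$ be a norm on $\mathbb R^n$. Suppose $qPJe<\lambda$ whenever $J\in\mathcal J$, $\nu(e)\le1$, $QJe=0$, the row vector $q$ has dual norm one, and, in CT, $qe=1$. Then there is a matrix $H$ such that Theorem 2 gives a framer of rate $\lambda$ for $(x,Hx)$.*

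*Proof.* Consider the lifted plant with state $(x,\xi)$ and
$$\tilde F=\begin{bmatrix}F(x)\\\xi-Hx\end{bmatrix},\qquad\tilde P=\begin{bmatrix}P&0\\HP&0\end{bmatrix},\qquad\tilde Q=\begin{bmatrix}Q&0\\0&I\end{bmatrix}.$$
It has the trajectory $(x_t,Hx_t)$, with known output $(y_t,0)$. We verify Lemma 2(b) for the weight $(\rho\mathbf 1,\mathbf 1)$. Only vectors $(e,He)$ with $\|He\|\le1$ and $QJe=0$ matter.

Let the rows of $H^a$ be the first $a$ terms of a dense sequence in the dual unit sphere. Then $\|H^ae\|\ge(1-\delta_a)\nu(e)$ with $\delta_a\to0$. Suppose that for infinitely many $a$, one of these vectors violated the inequality of a $\xi$-row. A limit point of the violating triples $(q,J,e)$ would contradict the hypothesis. So we can fix $H=H^a$, with $\delta_a<1$, such that all $\xi$-rows satisfy (b) for every $\rho$.

The relevant vectors $e$ are now bounded independently of $\rho$. For large $\rho$, the $x$-rows hold in DT because $\lambda>0$ (take $e=0$ in the hypothesis). In CT they are vacuous, because $e_i=\rho$ is impossible. ∎

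A detectable linear plant satisfies the hypothesis with $\lambda<\lambda_c$, using a quadratic Lyapunov norm of $A-LC$. Corollary 1 therefore extends the noise-free existence result of [8], whose lifting idea it uses, to nonlinear plants.

### F. Computation

For any $\lambda>\lambda^*$, the parameters of Theorem 2 can be found in finitely many steps. Each value $\Psi_i^G(v)$ is the maximum of at most $2^n$ LPs, one for each sign pattern of $e$. Choose $\beta>-\lambda$ such that $\Psi^G(v)+\beta v$ is order preserving. One may take $\beta=0$ in DT, and a sufficiently large Lipschitz constant of $\Psi^G$ in CT. Iterate
$$v^0=\mathbf 1,\qquad v^{a+1}=\mathbf 1+\frac{\Psi^G(v^a)+\beta v^a}{\lambda+\beta}.$$
This sequence is nondecreasing. If $\Psi^G(v)<\lambda v$ for some $v>0$, a large multiple of $v$ bounds it. Its limit then satisfies $\Psi^G(v^\infty)=\lambda v^\infty-(\lambda+\beta)\mathbf 1$, so some iterate satisfies Lemma 2(c). Interleaving the iterations for $G=g\mathbf 1\mathbf 1^\top$, $g=1,2,\dots$, therefore terminates.

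Unless P = NP, no exact test runs in polynomial time. To show this, and for the examples, we use the family with linear outputs and
$$A=(\lambda_c-1)I,\qquad\Delta_f=\mathbf 1b^\top,\qquad b\ge0. \tag{19}$$
Lemma 2(b) with $v=\mathbf 1$ gives
$$\lambda^*\le\lambda_c-1+\gamma,\qquad\gamma=\max\{b^\top|e|:\|e\|\le1,\ Ce=0\}. \tag{20}$$

**Proposition 5** (Complexity). *For rational data and one linear output, deciding the statements of Theorem 3(iii) is coNP-complete, in both CT and DT.*

*Proof.* A vertex for which (14) is infeasible certifies a negative answer and can be checked in polynomial time.

For hardness we use the NP-complete problem PARTITION [19]. It asks whether given positive integers $w_j$ admit $e\in\{\pm1\}^n$ with $w^\top e=0$. Take $C=w^\top$ and $b=w/(\mathbf 1^\top w)$ in (19). If no such $e$ exists, then $\gamma<1$, so $\lambda^*<\lambda_c$. Otherwise the vertex $A'=A+eb^\top\operatorname{diag}(e)$ satisfies $(A'-LC)e=\lambda_ce$ for every $L$. Then $(A'-LC)^\sharp\mathbf 1\ge\lambda_c\mathbf 1$, and (13) gives $\lambda^*\ge\lambda_c$. ∎

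## V. Illustrative Examples

Both examples belong to the family (19), in either CT or DT. We first derive a restriction on the constant-gain designs of [1] and [4].

Suppose the comparison matrix of such a design is stable for the whole class, possibly after an invertible linear change of coordinates. By (18), Proposition 2 and similarity, there are gains $L$ and $T=I-NC$ such that $T(A+D)-LC$ is stable for every $|D|\le\Delta_f$.

Taking $D=0$ shows that $\Omega=\lambda_cI-TA+LC$ is invertible. Both $\Omega$ and $T$ act as the identity on $\ker C$, and hence so does $\Pi=\Omega^{-1}T$. Stability further gives $\det(I-\Pi D)\ne0$ for all $|D|\le\Delta_f$. For $D=\beta uq^\top$ with $0\le\beta\le1$, this determinant is $1-\beta q^\top\Pi u$. Therefore
$$q^\top\Pi u<1\qquad\text{whenever }\|u\|\le1\text{ and }|q|\le b. \tag{21}$$

### A. A Three-State Example

Consider
$$x^+=(\lambda_c-1)x+\phi_t(x),\qquad y=x_1+x_2+x_3,$$
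where $x\in\mathbb R^3$ and all partial derivatives of $\phi_t$ lie in $[-\delta,\delta]$. Here $\gamma=2\delta$, so Theorem 2 gives an observer whenever $\delta<1/2$. No estimator of any kind covers this class for $\delta\ge1/2$. Indeed, $\phi(x)=\tfrac12ee^\top x$ with $e=(1,-1,0)^\top$ gives an undetectable plant.

For constant gains, $\Pi=I-a\mathbf 1^\top$ for some $a\in\mathbb R^3$. Apply (21) with $q=\delta u$ and average over the three permutations $u$ of $(1,1,-1)^\top$. Then apply it with $u=\mathbf 1$ and $q=-\delta\mathbf 1$. This gives
$$\delta\,(3-\mathbf 1^\top a/3)<1,\qquad\delta\,(3\,\mathbf 1^\top a-3)<1.$$
Combining these with weights $9/10$ and $1/10$ yields $\delta<5/12$.

For instance, those designs are infeasible at $\delta=0.42$. On the unit cube, $\|e\|_1-|\mathbf 1^\top e|\le2$. Hence Theorem 2 applies with $v=\mathbf 1$, $G=\delta\mathbf 1$, $\eta=0.14$, $\theta=9$ and $k_{ij}=36$. It guarantees the rate $\lambda_c-0.02$.

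### B. An Unbounded Gap

Let $x=(x',x'')$, where $x'\in\mathbb R^m$ and $x''$ is indexed by $\sigma\in\{\pm1\}^m$. Consider
$$x^+=(\lambda_c-1)x+\phi_t(x'),\qquad y_\sigma=x''_\sigma-\sigma^\top x',$$
again with all partial derivatives of $\phi_t$ in $[-\delta,\delta]$. If $Ce=0$ and $\|e\|\le1$, then $\|e'\|_1\le1$. Thus $\gamma=\delta$, and Theorem 2 gives an observer for every $\delta<1$.

For constant gains we use the averaging argument behind the projection constant of $\ell_1^m$ [20]. Define $Z$ by $Zx'=(x',(\sigma^\top x')_\sigma)$, and let $\Pi'$ consist of the first $m$ rows of $\Pi$. Since $CZ=0$, we have $\Pi'Z=I_m$. Let $\tau$ be uniform on $\{\pm1\}^m$, and put
$$\omega=\mathbb E|\mathbf 1^\top\tau|,\qquad u^\tau=\Big(\frac\omega m\tau,\ (\operatorname{sgn}\sigma^\top\tau)_\sigma\Big).$$
Then $\|u^\tau\|\le1$. By symmetry, $\mathbb E[\tau_j\operatorname{sgn}\sigma^\top\tau]=\sigma_j\omega/m$, so $\mathbb E[u^\tau\tau^\top]=(\omega/m)Z$. It follows that
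$$\mathbb E[\tau^\top\Pi'u^\tau]=\frac\omega m\operatorname{tr}(\Pi'Z)=\omega.$$
Applying (21) with $q=(\delta\tau,0)$ gives $\delta<1/\omega$.

The variable $\mathbf 1^\top\tau$ has second moment $m$ and fourth moment at most $3m^2$. Hölder's inequality therefore gives $\omega\ge\sqrt{m/3}$. Thus the constant-gain designs require $\delta<\sqrt{3/m}$, while ours requires only $\delta<1$.

## VI. Conclusion

Choosing gains cell by cell gives a correct CT/DT interval observer with $2n$ states, whose stability condition allows a separate gain for each Jacobian. For linear outputs, this condition decides exactly when all admissible plants have recursive observers, and the design approaches the optimal worst-case rate. For nonlinear outputs, the condition is exact for contraction in a common weighted maximum norm, and the structure approaches the rate of every recursive observer that is uniformly Lipschitz in the output.

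We have not shown that (9) is necessary for mere convergence when the outputs are nonlinear, and our converses do not cover estimators with more memory than one interval. The number of cells can also be large. Reducing it is a natural next step.
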